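# A short proof of the central limit theorem for a preferential attachment model with homophily

Claude

*Autonomous unpublished manuscript*

## Abstract

In a growing social network, popular members gain links faster ("rich-get-richer") and similar members link more readily ("homophily"). The K-groups preferential attachment (KPA) model of Tian, Zhang and Jiang combines these effects. Their main theorem is a central limit theorem (CLT) for the maximum likelihood estimator (MLE) of its parameters.

We give a short, self-contained proof of that theorem. The likelihood ratio for the homophily parameter is a product of affine factors, so a sign check at two explicit points locates the MLE up to a quadratic error. Strong consistency and the joint CLT both follow from this inequality, as does the non-normal limit when homophily is absent. We also give a short proof of the power law for each group, with almost sure convergence.

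*Keywords:* preferential attachment, homophily, maximum likelihood, central limit theorem.

## 1. Introduction

"Rich-get-richer" refers to networks in which a node attracts new edges at a rate that grows with its degree. Barabási and Albert [1] used this rule to explain power-law degree distributions. The mathematical theory is presented in [3] and [4].

"Homophily" refers to the preference of people for ties with those who resemble them [9]. It enters a growing network when nodes carry group labels that affect attachment. Jordan [7] and Hajek and Sankagiri [6] study the degrees in such models by stochastic approximation.

Tian, Zhang and Jiang [12] introduced the KPA model, in which one parameter $\theta$ measures homophily. They give a power law for each group and a CLT for the MLE ([12, Theorems 3 and 5]). Their route to the CLT has two stages. They first identify the limiting log-likelihood and use Jensen's inequality to obtain consistency. They then expand the score for each of three blocks of parameters, control its derivative at an intermediate point, and apply a martingale CLT to each block. Wan et al. [14] and Guo et al. [5] follow the same two stages for related models, deriving consistency from uniform convergence of the score. A journal version of [12] is [13]. We have not examined its proofs, and our comparisons refer to [12].

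Here one deterministic inequality replaces the consistency argument and the expansions. The parameter $\theta$ is a mixture weight. Hence, if $s_t$ is the score of step $t$ at the true value $\theta^*$, the likelihood satisfies exactly
$$L(\theta^*+h)/L(\theta^*)=\prod_{t=1}^T(1+hs_t).$$
The maximizing $h$ is therefore $R_T+O(R_T^2)$, where $R_T=\sum s_t/\sum s_t^2$. Only these two sums need to be studied, and both are evaluated at the true parameter. No limiting likelihood, uniform convergence or Hessian estimate is needed.

The tools have classical sources. The algebra of Lemma 4 is that of Owen's expansion of the Lagrange multiplier in empirical likelihood [11], and such products of martingale differences are Mykland's dual likelihood [10]. The proof of Lemma 2(ii) is McLeish's [8]. Lemma 3 is a pathwise form of the usual recurrence lemma for degree counts ([3], [4, Lemma 4.1.2]). Our contribution is the reduction of the KPA theorems to these elementary facts, each of which is proved below.

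Section 2 defines the model. Section 3 states the results on degrees, and Section 4 states those on the MLE, including the main theorem. Section 5 contains the proofs.

## 2. Model

Each node $i$ has a group label $g_i\in\{1,\dots,K\}$. The initial graph $G_0$ has $n_0$ nodes, each assigned degree one. At time $t\ge1$, one edge $(w_t,u_t)$ is added to $G_{t-1}$. A loop contributes two to the degree, so $G_t$ has total degree $2t+n_0$. To draw a node *by degree* from a set means to choose it with probability proportional to its degree in $G_{t-1}$.

The first endpoint is obtained in one of two ways.

- Vertex-step ($v_t=1$): $w_t$ is a new node.
- Edge-step ($v_t=0$): $w_t$ is drawn by degree from $G_{t-1}$.

**Assumption 1.** The group labels are observed.

**Assumption 2.** Independently of the past, a new node belongs to group $k$ with probability $p_k>0$, where $\sum_k p_k=1$.

**Assumption 3.** Every group has a node in $G_0$.

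**Assumption 4.** Independently of the past, $v_t=1$ with probability $q\in(0,1]$.

In [12], group $k$ must start with exactly $p_kn_0$ nodes, which we do not require. Under that condition a group with $p_k=0$ is always empty and can be deleted. If $q=0$, no node arrives and the estimator of $p_k$ is undefined.

The second endpoint depends on parameters $\alpha,\gamma\in(0,1]$. A first candidate is drawn by degree from $G_{t-1}$. Candidates in the group of $w_t$ are always accepted, and others are accepted with probability $\gamma$. After each rejection a new candidate is drawn by degree, from the group of $w_t$ with probability $\alpha$ and from its complement otherwise. The accepted candidate is $u_t$.

Let $\mathcal F_t$ be the history up to time $t$, and write $E_{t-1}=E(\,\cdot\mid\mathcal F_{t-1})$. Let $D_t^k$ be the total degree of group $k$ in $G_t$, and put
$$P_t^k=\frac{D_{t-1}^k}{2(t-1)+n_0},\qquad \theta=\frac{\gamma}{\gamma+\alpha(1-\gamma)}\in(0,1].$$

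Suppose $g_{w_t}=k$. Each round after the first ends with acceptance inside group $k$ with probability $\alpha$, and outside it with probability $(1-\alpha)\gamma$. So $u_t$ lies outside group $k$ with probability
$$(1-P_t^k)\left[\gamma+(1-\gamma)\frac{(1-\alpha)\gamma}{\alpha+(1-\alpha)\gamma}\right]=\theta(1-P_t^k).\tag{1}$$
Given whether it lies in group $k$ or in the complement, $u_t$ is drawn by degree from that set. These two properties determine its law. The following mixture has both of them, which proves the lemma.

**Lemma 1.** *Given $\mathcal F_{t-1}$, $v_t$, $w_t$ and $g_{w_t}$, the node $u_t$ is distributed as a draw by degree from all of $G_{t-1}$ with probability $\theta$, and from the group of $w_t$ with probability $1-\theta$.*

## 3. Asymptotic results

**Theorem 1.** *Under Assumptions 1–4, $D_t^k/(2t)\to p_k$ almost surely for every $k$. Equivalently, $P_t^k\to p_k$ almost surely.*

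This is the only limit theorem about the network that the CLT needs. It also leads to the power law, which [12] states for expectations.

**Theorem 2.** *Under Assumptions 1–4, let $m_d^k(t)$ count the nodes of $G_t$ in group $k$ with degree $d\ge1$. Then $m_d^k(t)/t$ converges almost surely and in mean to*
$$M_d^k=\frac{2qp_k}{4-q}\prod_{j=2}^d\frac{(j-1)(2-q)}{2+j(2-q)}.$$
*As $d\to\infty$, $M_d^k\sim C_kd^{-\beta}$, where $C_k>0$ and $\beta=1+2/(2-q)$.*

## 4. Parameter estimation

Let $K\ge2$, since otherwise $\theta$ has no effect, and suppose the history up to time $T$ is observed. The free parameters are $\psi=(\theta,\mathbf p,q)$, where $\mathbf p=(p_1,\dots,p_{K-1})^\top$. A star marks a true value. Sums and products over $t$ run from $1$ to $T$.

Put
$$X_t=\mathbf 1\{g_{w_t}=g_{u_t}\},\qquad c_t=1-P_t^{g_{w_t}}\in(0,1).$$
By (1), the part of the likelihood that involves $\theta$ is
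$$L(\theta)=\prod_t(\theta c_t)^{1-X_t}(1-\theta c_t)^{X_t}.$$
This is the function $L_2$ of [12], up to a factor free of $\theta$. The MLE $\hat\psi$ is given by
$$\hat\theta=\arg\max_{\theta\in(0,1]}L(\theta),\qquad \hat p_k=\frac{\sum_t v_t\mathbf 1\{g_{w_t}=k\}}{\sum_t v_t},\qquad \hat q=\frac1T\sum_t v_t.$$
When one of these is undefined, it may be given any value.

**Theorem 3.** *Under Assumptions 1–4, almost surely $\hat\psi$ is uniquely defined for all large $T$ and $\hat\psi\to\psi^*$.*

For $q^*<1$, define
$$\Sigma=\begin{bmatrix}\mathcal I&0&0\\0&\Sigma_{22}&0\\0&0&\dfrac1{q^*(1-q^*)}\end{bmatrix},$$
where
$$\mathcal I=\sum_{k=1}^K\left[\frac{p_k^*(1-p_k^*)}{\theta^*}+\frac{p_k^*(1-p_k^*)^2}{1-\theta^*(1-p_k^*)}\right],\qquad \Sigma_{22}(j,k)=q^*\left(\frac{\delta_{jk}}{p_k^*}+\frac1{p_K^*}\right)\quad(j,k<K).$$
This is the matrix of [12, Theorem 5], which is undefined at $q^*=1$. We can now state the main theorem.

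**Theorem 4.** *Under Assumptions 1–4, let $q^*<1$ and let $W\sim N(0,\Sigma^{-1})$. If $\theta^*<1$, then*
$$\sqrt T(\hat\psi-\psi^*)\xrightarrow{d}W.$$
*If $\theta^*=1$, the limit is $(\min\{W_1,0\},W_2,\dots,W_{K+1})$.*

The statement in [12] does not exclude $\theta^*=1$, but its normal limit cannot hold there, because $\hat\theta\le1$. The second assertion supplies the correct limit, which has the familiar form for a boundary parameter [2].

## 5. Proofs

We first prove the two standard martingale facts that we use, in the bounded case.

**Lemma 2.** *Let $(Y_t)$ be adapted random vectors, bounded by a constant.*

*(i) $T^{-1}\sum_t(Y_t-E_{t-1}Y_t)\to0$ almost surely.*

*(ii) If $E_{t-1}Y_t=0$ and $E_{t-1}Y_tY_t^\top\to V$ almost surely for a constant matrix $V$, then $T^{-1/2}\sum_tY_t\xrightarrow{d}N(0,V)$.*

*Proof.* For bounded real martingale differences $\xi_t$, successive conditioning gives
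$$E\prod_t(1+z\xi_t)=1\qquad(z\in\mathbb C).\tag{2}$$

(i) Let $\xi_t$ be a coordinate of $Y_t-E_{t-1}Y_t$, scaled so that $|\xi_t|\le1$. Take $z=\pm1/m$ with an integer $m\ge2$. The product in (2) is positive. By Markov's inequality and the Borel–Cantelli lemma, it is almost surely at most $T^2$ for large $T$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, we get $z\sum_t\xi_t\le2\log T+z^2T$. Thus $\limsup|T^{-1}\sum_t\xi_t|\le1/m$ for every $m$.

(ii) Fix a vector $x$, and take $\xi_t=x^\top Y_t$ and $z=i/\sqrt T$. By (i), $T^{-1}\sum_t\xi_t^2\to x^\top Vx$ almost surely. Since $1+iy=\exp(iy+y^2/2+O(|y|^3))$, the product in (2) equals
$$\exp\Big(iT^{-1/2}\sum_t\xi_t+\tfrac12x^\top Vx+\varepsilon_T\Big),$$
where $\varepsilon_T$ is uniformly bounded and tends to zero almost surely. By bounded convergence, $E\exp(iT^{-1/2}\sum_t\xi_t)\to\exp(-x^\top Vx/2)$. Lévy's continuity theorem finishes the proof. ∎

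**Lemma 3.** *Let $(Z_t)$ be a real adapted process with increments bounded by a constant. Suppose that, for constants $a\in\mathbb R$ and $b<1$,*
$$E_{t-1}(Z_t-Z_{t-1})=a+bZ_{t-1}/t+o(1)\quad\text{almost surely}.$$
*Then $Z_t/t\to a/(1-b)$ almost surely.*

*Proof.* By Lemma 2(i), the sum $A_t$ of the first $t$ conditionally centered increments of $Z$ is $o(t)$. Hence $y_t=Z_t-A_t-ta/(1-b)$ satisfies $y_t=(1+b/t)y_{t-1}+o(1)$. With $b^+=\max\{b,0\}$, this gives
$$|y_t|-|y_{t-1}|\le b^+|y_{t-1}|/t+o(1)\qquad(t>|b|).$$
Averaging over $t$ shows that the finite number $\kappa=\limsup|y_t|/t$ satisfies $\kappa\le b^+\kappa$. So $\kappa=0$. ∎

*Proof of Theorem 1.* Given $\mathcal F_{t-1}$, the node $w_t$ is in group $k$ with probability
$$\pi_t^k=qp_k+(1-q)P_t^k.$$
By Lemma 1, $u_t$ is in group $k$ with probability $\theta P_t^k+(1-\theta)\pi_t^k$. Add these and put $\lambda=q(2-\theta)>0$:
$$E_{t-1}(D_t^k-D_{t-1}^k)=\lambda p_k+(2-\lambda)P_t^k.\tag{3}$$
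Since $P_t^k=D_{t-1}^k/(2t)+o(1)$, Lemma 3 applies with $a=\lambda p_k$ and $b=1-\lambda/2$. It gives $D_t^k/t\to2p_k$. ∎

*Proof of Theorem 2.* Fix $k$ and $d$, and put $\rho=1-q/2$. Call an endpoint of the new edge *old* if it lies in $G_{t-1}$. Let $r_t$ be the conditional expected number of old endpoints in group $k$. It equals (3) minus $qp_k$, so $r_t\to2\rho p_k$. Given its group, each old endpoint is drawn by degree from that group. The conditional expected number of old endpoints in group $k$ with degree $d$ is therefore
$$r_t\,\frac{d\,m_d^k(t-1)}{D_{t-1}^k}=\rho d\,\frac{m_d^k(t-1)}t+o(1).$$

Unless the edge is a loop, each such endpoint moves one node from degree $d$ to degree $d+1$. The only loops relevant to $m_d^k$ are those at nodes of group $k$ with degree at most $d$. By Lemma 1, their total conditional probability is at most $d/D_{t-1}^k=o(1)$. Thus, with $m_0^k=0$,
$$E_{t-1}\big[m_d^k(t)-m_d^k(t-1)\big]=qp_k\mathbf 1\{d=1\}+\rho\,\frac{(d-1)m_{d-1}^k(t-1)-d\,m_d^k(t-1)}t+o(1).$$
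Induction on $d$, using Lemma 3 with $b=-\rho d$, gives the almost sure limits
$$M_1^k=\frac{qp_k}{1+\rho},\qquad M_d^k=\frac{\rho(d-1)}{1+\rho d}M_{d-1}^k\quad(d\ge2).$$
This is the stated product. Convergence in mean follows because $m_d^k(t)/t\le n_0+1$. Finally, $M_d^k/M_{d-1}^k=(d-1)/(d-1+\beta)$, so $M_d^k$ is a positive multiple of $\Gamma(d)/\Gamma(d+\beta)\sim d^{-\beta}$. ∎

We turn to the MLE. Define
$$s_t=\frac{1-X_t}{\theta^*}-\frac{X_tc_t}{1-\theta^*c_t},\qquad R_T=\frac{\sum_ts_t}{\sum_ts_t^2}.$$
Note that $s_t\ne0$. Checking the cases $X_t=0$ and $X_t=1$ gives
$$L(\theta^*+h)=L(\theta^*)\prod_t(1+hs_t).\tag{4}$$
The next lemma is deterministic and is the key step.

**Lemma 4.** *Let $B\ge1/\theta^*$ be a bound for $|s_1|,\dots,|s_T|$. If $2B|R_T|<1$, then $\hat\theta$ exists, is unique, and satisfies*
$$\big|\hat\theta-\min\{\theta^*+R_T,1\}\big|\le2BR_T^2.$$

*Proof.* Write $R=R_T$. The function $\ell(h)=\sum_t\log(1+hs_t)$ is strictly concave on the interval where all factors are positive. This interval contains both $(-1/B,1/B)$ and $(-\theta^*,1-\theta^*]$. Since $\sum_ts_t=R\sum_ts_t^2$,
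$$\ell'(h)=\sum_t\Big(s_t-\frac{hs_t^2}{1+hs_t}\Big)=\sum_t\frac{s_t^2}{1+hs_t}\,(R-h+Rhs_t).$$
At the two points $h_\pm=R\pm2BR^2$ we have $|h_\pm|\le2|R|<1/B$, and hence $|Rh_\pm s_t|\le2BR^2$. So every term of the last sum is nonnegative at $h_-$ and nonpositive at $h_+$. Therefore $\ell$ has its unique maximum at some $\hat h\in[h_-,h_+]$.

Since $\hat h>-1/B\ge-\theta^*$, identity (4) and concavity give $\hat\theta=\min\{\theta^*+\hat h,1\}$. The bound follows from $|\hat h-R|\le2BR^2$. ∎

*Proof of Theorems 3 and 4.* First let $\theta^*<1$, so that $|s_t|\le B=\max\{1/\theta^*,1/(1-\theta^*)\}$. Consider the bounded column vectors
$$Y_t=(s_t,\ \eta_t,\ v_t-q^*),\qquad \eta_t=\big(v_t(\mathbf 1\{g_{w_t}=k\}-p_k^*)\big)_{k<K}.$$
The other two estimators satisfy
$$\hat{\mathbf p}-\mathbf p^*=\frac1{\hat qT}\sum_t\eta_t,\qquad \hat q-q^*=\frac1T\sum_t(v_t-q^*).\tag{5}$$

*Moments.* Given $\mathcal F_{t-1}$, $v_t$ and $g_{w_t}$, equation (1) says that $X_t=0$ with probability $\theta^*c_t$. Under this conditioning, $s_t$ has mean zero and second moment $c_t/\theta^*+c_t^2/(1-\theta^*c_t)$. By Theorem 1, both $P_t^k$ and $\pi_t^k$ tend to $p_k^*$, so $E_{t-1}s_t^2\to\mathcal I>0$.

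Likewise, $\eta_t$ has mean zero given $\mathcal F_{t-1}$ and $v_t$. Each block of $Y_t$ is thus centered given the past and the blocks to its right. Hence $E_{t-1}Y_t=0$, the cross moments vanish, and almost surely
$$E_{t-1}Y_tY_t^\top\to V=\operatorname{diag}\big(\mathcal I,\ q^*C,\ q^*(1-q^*)\big),\qquad C=\operatorname{diag}(\mathbf p^*)-\mathbf p^*\mathbf p^{*\top}.$$
Lemma 2 now gives
$$\frac1T\sum_tY_t\xrightarrow{a.s.}0,\qquad \frac1T\sum_ts_t^2\xrightarrow{a.s.}\mathcal I,\qquad \frac1{\sqrt T}\sum_tY_t\xrightarrow{d}N(0,V).\tag{6}$$

*Consistency.* By (6), $R_T\to0$ almost surely. Lemma 4 therefore applies for all large $T$ and gives $\hat\theta\to\theta^*$. By (5) and (6), $\hat q\to q^*>0$ and $\hat{\mathbf p}\to\mathbf p^*$.

*Normality.* Let $q^*<1$. By (5), (6) and Slutsky's theorem,
$$\sqrt T\,\big(R_T,\ \hat{\mathbf p}-\mathbf p^*,\ \hat q-q^*\big)\xrightarrow{d}N\Big(0,\operatorname{diag}\big(1/\mathcal I,\ C/q^*,\ q^*(1-q^*)\big)\Big).\tag{7}$$
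This covariance matrix is $\Sigma^{-1}$. Indeed, column $k$ of $C$ sums to $p_K^*p_k^*$, so entry $(j,k)$ of $\Sigma_{22}C/q^*$ is $(\delta_{jk}-p_k^*)+p_k^*=\delta_{jk}$.

By (7), $\sqrt TR_T^2\to0$ in probability. Lemma 4 then yields
$$\sqrt T(\hat\theta-\theta^*)=\min\big\{\sqrt TR_T,\ \sqrt T(1-\theta^*)\big\}+o_p(1).\tag{8}$$
As $\theta^*<1$, the right side is $\sqrt TR_T+o_p(1)$, and (7) is the required CLT.

*The case $\theta^*=1$.* Now $|s_t|\le1/\min_kP_t^k$. By Theorem 1, $B=\sup_t1/\min_kP_t^k$ is almost surely finite, which suffices for Lemma 4. To apply Lemma 2, replace $s_t$ by the bounded variable
$$s_t\,\mathbf 1\{\min_kP_t^k\ge\tfrac12\min_kp_k^*\}.$$
The indicator is $\mathcal F_{t-1}$-measurable and almost surely equals one for all large $t$. The conditional means therefore remain zero, the limit $V$ is unchanged, and only finitely many terms are altered. So (6) holds for the original $s_t$, and consistency, (7) and (8) follow as before. The right side of (8) is now $\min\{\sqrt TR_T,0\}+o_p(1)$, which with (7) gives the stated limit. ∎
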